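# Random Directed Rings That Disseminate All Data in Expected Time log₂ n + O(log log log n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Topley's probabilistic model, $n$ nodes flood their data over a directed Hamiltonian cycle (a ring) that is redrawn independently and uniformly in every round. He gives the expected time until every node holds all the data as $\log_2 n+\log_2\log_2 n+O(1)$, while no sequence of rings can finish in fewer than $\log_2 n$ rounds. We show that almost all of the difference is due to the choice of the uniform distribution. For every sufficiently large $n$ we construct a distribution on rings whose independent samples finish in expected time at most $\log_2 n+12\log_2\log_2\log_2 n+O(1)$. The same bound is attained by a distribution supported on at most $\lceil\log_2 n\rceil^3$ rings, whereas every distribution supported on $\sigma$ rings needs expected time at least $\log_2 n+(\log_2 n)/(5\sigma)-1$. Whether the triple logarithm is necessary remains open.

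## I. Introduction

Suppose that a network is rewired in every round into a single directed ring, and that each node forwards everything it knows to its successor. A ring is the sparsest strongly connected digraph. Since each node has one successor, the number of nodes holding a given datum can at most double in a round. At least $\log n$ rounds are therefore needed before all nodes hold all data. (All logarithms have base 2.)

Topley [1] studies the case where the rings are independent and uniformly distributed. His Theorem IV.1 places the expected completion time at $\log n+\log\log n+O(1)$. The second term has a simple cause: once half of the nodes hold a datum, each round roughly squares the fraction that lack it. He closes by asking what happens when the rings come from another distribution [1, Sec. VI-A].

We determine the best possible expected time over all distributions, up to an additive $O(\log\log\log n)$. The rings remain independent and identically distributed, so the schedule has neither memory nor a clock. Nevertheless, for large $n$, a suitable distribution reduces the excess over $\log n$ exponentially, from $\log\log n$ to $O(\log\log\log n)$. The result is asymptotic, and its constants are far too large to matter at practical network sizes.

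### A. Related Work

Rumor spreading with uniformly random contacts goes back to Frieze and Grimmett [2] and Pittel [3]. Doerr and Kostrygin [4] analyze many such processes up to additive constants. El-Hayek, Henzinger and Schmid [5] prove $O(\log n)$ bounds for all-to-all broadcast over independent uniformly random rooted trees. Baguley et al. [6] allow an arbitrary distribution on spanning trees, but study the worst distribution for exploration by a single walker.

The closest results to ours concern random subset sums. If each round translates an abelian group of order $n$ by a random element, then flooding finishes exactly when the subset sums of these elements cover the group. Erdős and Rényi [7] showed that $\log n+\log\log n+O(1)$ uniform elements suffice with probability at least $1/2$. For prime $n$, where every nonzero translation is a ring, Ma and Tang [9] recently proved that $\log n+(\frac12-o(1))\log\log n$ uniform elements are necessary. This improved a bound of Erdős and Hall [8]. We know of no earlier distribution on rings with expected time $\log n+o(\log\log n)$.

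The problem becomes easy, at least for suitable $n$, if either of two requirements is dropped.

- If the ring may depend on the round number and $n$ is odd, the shifts of $\mathbb Z_n$ by $1,2,4,\dots$ finish in $\lceil\log n\rceil$ rounds. This is the dissemination pattern of [10].
- If connectivity is not required and $n=2^\kappa$, random translations of $\mathbb F_2^\kappa$ finish in expected time $\kappa+O(1)$, because that many random vectors span the space. This is standard, and the special role of this group is noted in [9, Sec. 4]. However, each of these digraphs splits into cycles of length at most two.

Our construction starts from the second observation and also uses the Erdős–Rényi covering argument. The new part is a way to turn these highly disconnected digraphs into rings while losing very few rounds.

### B. Outline

Sec. II gives the model. Sec. III defines a family of rings and gives deterministic conditions under which a sequence of them spreads all data. Sec. IV shows that a random sequence is likely to satisfy these conditions, and states the main theorem and the lower bounds. Sec. V concludes. All proofs are in the Appendix (Sec. VI).

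## II. Model Assumptions and Algorithmic Goals

Let $\mathcal V$ be a set of $n$ nodes, where node $i$ initially holds its own datum $d_i$. A *ring* is a permutation of $\mathcal V$ with a single cycle. In round $k=1,2,\dots$ communication follows a ring $P_k$, and the knowledge sets are updated by flooding:

$$\mathcal K_i(0)=\{d_i\},\qquad \mathcal K_{P_k(i)}(k)=\mathcal K_{P_k(i)}(k-1)\cup\mathcal K_i(k-1).$$

As in [1], message sizes are unrestricted.

A *route* starts at a node and, in each round $k$, either stays where it is or *uses* the round by moving from its current node $i$ to $P_k(i)$. Then $d_i\in\mathcal K_{i'}(t)$ exactly when some route leads from $i$ to $i'$ in the first $t$ rounds. Routes appear only in the analysis, and no node needs to know them.

### A. Algorithmic Goals

Following [1], the network is in a *full knowledge state* (FKS) when every node holds every datum. Let $T$ be the first time at which this happens. In each round the set of nodes holding a datum at most doubles, and it grows unless it is already $\mathcal V$. Hence, as noted in [1],

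$$\lceil\log n\rceil\le T\le n-1. \tag{1}$$

**Definition II.1.** For a distribution $\mu$ on rings, let $\mathbb E_\mu T$ be the expected value of $T$ when $P_1,P_2,\dots$ are independent with distribution $\mu$. Put $T^*(n)=\inf_\mu\mathbb E_\mu T$.

Our goal is to estimate $T^*(n)$. From now on $n$ exceeds a sufficiently large absolute constant, and all implied constants are absolute.

## III. Main Results: Deterministic Communication

We first describe the idea. Almost every node has four coordinates $(x,y,z,m)$.

- The coordinate $x$ lies in a large binary vector space. Most rounds add a random vector to it, so it can be steered by linear algebra with almost no waste.
- The coordinate $z$ is a counter of polylogarithmic size, which most rounds increase by one. This makes the cycles long, so they can be joined into one ring by changing very few arcs.
- The counter must also be steered, and rare *marked* rounds do this. Their number is random, and we cannot afford to waste the surplus. The *mode* $m$ decides whether a marked round acts on $z$ or on $x$.
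- A marked round changes the mode when the small *key* $y$ is zero. By steering the key, a route can assign just enough marked rounds to $z$ and give the rest to $x$.

### A. Ring Definitions

Set

$$\ell=\lceil\log n\rceil,\quad r=\lceil\log\ell\rceil,\quad j=\lceil\log(16r^2)\rceil,\quad q=4r,\quad W=\ell^{12}.$$

Let $\kappa$ be the integer with $\ell^{20}\le n/2^{\kappa+j+1}<2\ell^{20}$, and put $M=\lfloor n/2^{\kappa+j+1}\rfloor$. Then

$$\ell^{20}\le M<2\ell^{20},\qquad \kappa=\ell-O(r),\qquad \ell^4\le 2^q<16\ell^4.$$

Identify $2^{\kappa+j+1}M$ of the nodes with the *core*

$$\mathbb F_2^\kappa\times\mathbb F_2^j\times\mathbb Z_M\times\{0,1\}.$$

The remaining nodes, fewer than $2^{\kappa+j+1}$, are *spare*.

A *label* consists of a flag (marked or unmarked), vectors $v\in\mathbb F_2^\kappa$ and $u\in\mathbb F_2^j$, residues $a,c\in\mathbb Z_M$, and a linear map $h:\mathbb F_2^\kappa\to\mathbb F_2^q$. It is *admissible* if $\gcd(a,M)\le W$. A label defines a permutation $\pi$ of the core:

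$$\pi(x,y,z,m)=\begin{cases}(x+v,\;y+u,\;z+1,\;m)&\text{unmarked},\\ (x,\;y,\;z+1,\;1-m)&\text{marked},\ y=0,\\ (x+v,\;y,\;z+1,\;m)&\text{marked},\ y\ne0,\ m=0,\\ (x,\;y,\;z+a,\;m)&\text{marked},\ y\ne0,\ m=1.\end{cases} \tag{2}$$

Read each $\eta\in\mathbb F_2^q$ also as an integer in $[0,2^q)$, and define the *block*

$$Z(\eta)=c+2W\eta+\{0,\dots,W-1\}\subset\mathbb Z_M .$$

All blocks lie in the *zone* $Z=c+\{0,\dots,2^{q+1}W-1\}$, which has at most $32\ell^{16}$ elements. Distinct blocks are separated by at least $W$ residues. A core node $(x,y,z,m)$ is *cut* if $z\in Z(h(x))$.

**Lemma III.1.** *For every admissible label there is a ring on $\mathcal V$ that agrees with $\pi$ at every core node that is not cut, and in which the predecessor and successor of every spare node lie in the core.*

Fix one such ring for each admissible label, and an arbitrary ring for each other label.

### B. Network Connectivity Conditions

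Consider $t$ labelled rounds, where $\ell\le t\le2\ell$, and an integer $D\ge1$. A subscript $k$ refers to the label of round $k$. Put $\Gamma=r^2$. A marked round $k$ is *regular* if $\Gamma<k\le t-\Gamma$ and none of the preceding $\Gamma$ rounds is marked. Otherwise it is *irregular*.

**(H1)** At most $4r^2$ rounds are marked. At most two of them are irregular, and at least $D+3$ are regular.

Given (H1), list the regular rounds as $s_1<\dots<s_N$. We assign roles as follows.

- The *switch rounds* are $s_1$, $s_{D+2}$ and $s_N$.
- The *jump rounds* are $s_2,\dots,s_{D+1}$.
- The *carrier rounds* are the remaining regular rounds and all unmarked rounds. They form a set $X$.

Let $F$ and $F'$ be the first 20 and the last 20 carrier rounds. By (H1) they lie among the first 22 and the last 22 rounds, respectively. Call a round *interior* if it comes after all of $F$ and before all of $F'$. Every regular round is interior.

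For $\varepsilon\in\mathbb F_2^X$ define the linear maps

$$\xi_k(\varepsilon)=\sum_{i\in X,\ i<k}\varepsilon_iv_i,\qquad \theta_k(\varepsilon)=\sum_{i\text{ unmarked},\ i<k}\varepsilon_iu_i,$$

$$\Phi=(\xi_{t+1},\ \theta_{s_1},\ \theta_{s_{D+2}},\ \theta_{s_N},\ \theta_{t+1}).$$

Let $B$ be the set of $z\in\mathbb Z_M$ such that $z+\{0,\dots,t\}$ meets one of the zones $Z_1,\dots,Z_t$. The remaining conditions are these.

**(H2)** For every regular round $s$ other than a switch round, the map $\varepsilon\mapsto(\Phi(\varepsilon),\theta_s(\varepsilon),\varepsilon|_{F\cup F'})$ is onto $\mathbb F_2^{\kappa+5j+40}$.

**(H3)** For every interior round $k$, the restriction of $h_k\circ\xi_k$ to $\ker\Phi$ has rank at least 20.

**(H4)** Every set of $t+1$ consecutive residues meets at most 7 of the zones.

**(H5)** For all $z,z'\in\mathbb Z_M$ there are jump rounds $k_1<\dots<k_\nu$, with $\nu\ge1$, such that $z+a_{k_1}+\dots+a_{k_\nu}=z'$ and
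$$z+a_{k_1}+\dots+a_{k_i}\notin B\qquad(1\le i<\nu).$$

**Theorem III.2.** *If all $t$ labels are admissible and (H1)–(H5) hold, then every core node is joined to every core node by a route in these $t$ rounds.*

## IV. Main Results: Probabilistic Communication

Draw a label by marking it with probability $p=r^2/\ell$ and choosing $v,u,a,c,h$ uniformly, with all choices independent. Let $\mu_n$ be the distribution of the resulting ring.

For an integer $1\le\lambda\le2r$ put

$$D_\lambda=\lceil\log M\rceil+\lceil2\log\log M\rceil+3\lambda+41,\qquad t_\lambda=\kappa+D_\lambda+6j+\lambda+45 .$$

We have $\kappa+j+1+\log M\le\log n<\kappa+j+2+\log M$. Also $j=2\log r+O(1)$ and $\log\log M=\log r+O(1)$. It follows that

$$\ell\le t_\lambda\le\log n+12\log\log\log n+4\lambda+O(1)\le 2\ell-2. \tag{3}$$

**Lemma IV.1.** *Take $t=t_\lambda$, $D=D_\lambda$ and independent labels. With probability $1-O(2^{-\lambda})$, all labels are admissible and (H1)–(H5) hold.*

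This yields our main result.

**Theorem IV.2.** *There is an absolute constant $C$ such that, for all sufficiently large $n$,*

$$\mathbb E_{\mu_n}T\le\log n+12\log\log\log n+C .$$

*Moreover, for every integer $1\le\lambda\le2\log\log n$,*

$$\mathbf P_{\mu_n}\big[T>\log n+12\log\log\log n+4\lambda+C\big]\le C\,2^{-\lambda}.$$

*In particular, by (1), $T^*(n)=\log n+O(\log\log\log n)$.*

For comparison we need a lower bound under the uniform distribution. Its order is the one given in [1]. The derivation there replaces a random set size by its mean, so we include a short independent proof.

**Proposition IV.3.** *For uniformly distributed rings, $\mathbb ET\ge\log n+\log\log n-5-o(1)$.*

The improvement needs only a short list of rings, but the list cannot be very short.

**Corollary IV.4.** *For all sufficiently large $n$, some distribution supported on at most $\lceil\log n\rceil^3$ rings has $\mathbb ET\le\log n+12\log\log\log n+O(1)$.*

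**Proposition IV.5.** *Every distribution supported on $\sigma$ rings has*

$$\mathbb ET\ge\log n+\frac{\log n}{5\sigma}-1 .$$

Thus the smallest support that allows an excess of $O(\log\log\log n)$ has size between $\Omega(\log n/\log\log\log n)$ and $O(\log^3 n)$. With the distribution of Corollary IV.4, each node only ever sends to $O(\log^3n)$ different nodes, and a round consumes $O(\log\log n)$ shared random bits.

## V. Conclusion

The $\log\log n$ term in the expected time to FKS in [1] is not forced by strong connectivity, by having one successor per node, or by independent and identically distributed rounds. Under all three constraints together, the doubling bound can be approached to within $O(\log\log\log n)$ rounds. No other distribution on rings can improve on ours by more than this amount.

### A. Future Work

We have no lower bound on $T^*(n)$ beyond (1), and we do not know whether $T^*(n)-\log n$ is bounded. Our construction loses a triple logarithm both in steering the key and in covering $\mathbb Z_M$ by random sums. We have not tried to optimize the constant 12.

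The distribution $\mu_n$ favors some links heavily. It would be interesting to know whether the $\log\log n$ term can be avoided when every link must be equally likely.

## VI. Appendix

**Lemma III.1** *Proof.* In each case of (2), $\pi$ is a bijection of an invariant set, so it is a permutation. In the first three cases $\pi^2$ adds 2 to $z$ and fixes the other coordinates. In the last case $\pi$ adds $a$ to $z$ and fixes the others.

The cycle through $(x,y,z,m)$ therefore contains $(x,y,z',m)$ for all $z'$ in a coset of $2\mathbb Z_M$ or of $a\mathbb Z_M$. Both subgroups have index at most $W$, so this coset meets the block $Z(h(x))$. Hence every cycle contains a cut node.

Delete the arcs that leave cut nodes. The core splits into $2^{\kappa+j+1}W$ directed paths, one ending at each cut node. This number exceeds the number of spare nodes. Join the paths cyclically in any order, and insert the spare nodes at distinct junctions. ∎

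**Theorem III.2** *Proof.* Fix a source $(x_0,y_0,z_0,m_0)$ and a target $(x^*,y^*,z^*,m^*)$.

*Step 1: cuts near the endpoints.* Put $I_0=z_0+\{0,\dots,t\}$ and $I_1=z^*-\{0,\dots,t\}$. Call a pair $(k,\eta)$ a *threat* if the block $Z_k(\eta)$ meets $I_0\cup I_1$. Since $W>t$, each of $I_0,I_1$ meets at most one block of any round. By (H4) there are at most 14 threats.

*Step 2: the carrier rounds.* Let $\mathcal A$ be the set of $\varepsilon\in\mathbb F_2^X$ such that

$$\Phi(\varepsilon)=(x^*-x_0,\ -y_0,\ -y_0,\ -y_0,\ y^*-y_0)$$

and $\varepsilon_k=0$ for every $k\in F\cup F'$ that occurs in a threat. By (H2), $\mathcal A$ is nonempty. It is a coset of a subspace of $\ker\Phi$ of codimension at most 14.

Choose $\varepsilon$ uniformly from $\mathcal A$. For each regular round $s$ other than a switch round, (H2) shows that $\theta_s(\varepsilon)$ is uniform on $\mathbb F_2^j$. The probability that $y_0+\theta_s(\varepsilon)=0$ for some such $s$ is therefore at most $4r^22^{-j}\le1/4$.

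For a threat $(k,\eta)$ with $k$ interior, (H3) shows that $h_k(x_0+\xi_k(\varepsilon))$ is uniform on an affine space of dimension at least $20-14=6$. It equals $\eta$ with probability at most $1/64$.

Since $1/4+14/64<1$, we can fix $\varepsilon\in\mathcal A$ such that

- (a) $y_0+\theta_s(\varepsilon)\ne0$ for every regular round $s$ other than a switch round;
- (b) $h_k(x_0+\xi_k(\varepsilon))\ne\eta$ for every threat $(k,\eta)$ with $k$ interior.

*Step 3: the route.* Use a carrier round $k$ exactly when $\varepsilon_k=1$. Use $s_1$ exactly when $m_0=0$, always use $s_{D+2}$, and use $s_N$ exactly when $m^*=1$. Let $w\le t$ be the number of rounds chosen so far. Apply (H5) with $z=z_0$ and $z'=z^*-w$, and use the resulting jump rounds $k_1<\dots<k_\nu$. Use no other round.

Suppose first that the route follows the permutations $\pi_k$. By induction on $k$, using (2), the following hold.

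- Just before round $k$, its first two coordinates are $x_0+\xi_k(\varepsilon)$ and $y_0+\theta_k(\varepsilon)$.
- Its key is zero at the switch rounds, by the definition of $\mathcal A$. It is nonzero at the other regular rounds, by (a).
- Its mode is 1 between $s_1$ and $s_{D+2}$, is 0 between $s_{D+2}$ and $s_N$, and is $m^*$ after $s_N$.

Each used jump round $k$ thus adds $a_k$ to $z$, and each other used round adds 1. The route ends at the target.

*Step 4: the route avoids the cuts.* Let $k$ be a used round, and let $(x,y,z,m)$ be the position just before it.

If $k_i<k\le k_{i+1}$ for some $1\le i<\nu$, then
$$z\in z_0+a_{k_1}+\dots+a_{k_i}+\{0,\dots,t\}.$$
By (H5) this set meets no zone, so the node is not cut.

Otherwise, either $k\le k_1$ and $z\in I_0$, or $k>k_\nu$ and $z\in I_1$. If the node were cut in round $k$, then $(k,h_k(x))$ would be a threat. For $k\in F\cup F'$ this is impossible, because such a round would not be used. Every other used round is interior, and then it is impossible by (b).

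By Lemma III.1, $P_k$ agrees with $\pi_k$ at every step taken. The route is therefore a route of the actual rings. ∎

The next lemma is a form of the Erdős–Rényi theorem [7], proved by their method.

**Lemma VI.1.** *Let $M\ge2$ and $\lambda\ge1$ be integers. The subset sums of $\lceil\log M\rceil+\lceil2\log\log M\rceil+3\lambda+1$ independent uniform elements cover $\mathbb Z_M$ with probability at least $1-5\cdot2^{-\lambda}$.*

*Proof.* Take the first $b=\lceil\log M\rceil+3\lambda+1$ elements. Their nonempty subset sums are uniform and pairwise independent, since two distinct nonzero 0–1 vectors have a $2\times2$ minor equal to $\pm1$. By Chebyshev's inequality, a given residue is uncovered with probability at most $M/(2^b-1)\le2^{-3\lambda}$. By Markov's inequality, the uncovered fraction is at most $4^{-\lambda}$ except with probability $2^{-\lambda}$.

A further element $a$ replaces the uncovered set $H$ by $H\cap(H+a)$, whose expected density is the square of the density of $H$. Put $\delta_i=4^{-\lambda(3/2)^i}$. If the density is at most $\delta_i$, then the next density exceeds $\delta_{i+1}$ with probability at most $\delta_i^{1/2}\le2^{-\lambda-i/2}$. These probabilities sum to less than $4\cdot2^{-\lambda}$. Finally, $\delta_i<1/M$ for $i=\lceil2\log\log M\rceil$, and then nothing is uncovered. ∎

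**Lemma IV.1** *Proof.* Since $2^\lambda\le4\ell^2$, we may discard events of probability $O(\ell^{-2})$. We use two standard facts about $b$ independent uniform vectors in $\mathbb F_2^e$. They fail to span with probability at most $2^{e-b}$, and they are linearly dependent with probability at most $2^{b-e}$.

*Admissibility.* If $\gcd(a,M)>W$, then $a$ has order less than $M/W$. At most $(M/W)^2$ residues have such an order. A label is therefore inadmissible with probability at most $M/W^2\le2\ell^{-4}$, and we take a union bound over the rounds. We do not condition on admissibility below.

*Condition (H1).* The number of marked rounds is binomial with mean in $[r^2,2r^2]$. By Chernoff's bound it lies in $[r^2/2,4r^2]$ except with probability $e^{-\Omega(r^2)}=O(\ell^{-2})$.

Call a round *exposed* if it is among the first or last $\Gamma$ rounds, or if one of the preceding $\Gamma$ rounds is marked. The irregular rounds are exactly the marked exposed rounds. Whether a round is exposed depends only on earlier flags, so successive exposed rounds are marked independently with probability $p$.

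If at most $4r^2$ rounds are marked, then at most $E=(4r^2+2)\Gamma$ rounds are exposed. The probability that three of the first $E$ exposed rounds are marked is at most
$$(Ep)^3=O(r^{18}\ell^{-3})=O(\ell^{-2}).$$
Since $D=O(r)$, we have $r^2/2-2\ge D+3$, and (H1) follows.

From now on, fix flags that satisfy (H1). All other parts of the labels remain independent and uniform.

*Condition (H2).* Except with probability $t\,2^{j-\lfloor\Gamma/4\rfloor}=O(\ell^{-2})$, every $\lfloor\Gamma/4\rfloor$ consecutive vectors $u_k$ span $\mathbb F_2^j$. Fix vectors $u_k$ with this property.

The $\Gamma$ rounds before any regular round are unmarked. They contain a run of $\lfloor\Gamma/4\rfloor$ consecutive unmarked rounds outside $F\cup F'$. The last $\Gamma$ rounds also contain such a run, since at most two of them are marked.

Fix a regular round $s$ other than a switch round. Each of the five times $s_1,s_{D+2},s_N,s,t+1$ is preceded by such a run, and that run comes after all earlier times among the five. We may prescribe $\varepsilon$ on $F\cup F'$ and then adjust it on these runs in chronological order. This shows that

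$$\varepsilon\mapsto(\theta_{s_1},\theta_{s_{D+2}},\theta_{s_N},\theta_s,\theta_{t+1},\varepsilon|_{F\cup F'})$$

is onto $\mathbb F_2^{5j+40}$. As $|X|\ge t-D-5$, its kernel has dimension at least $\kappa+j+\lambda$.

This kernel does not depend on the vectors $v_k$. Hence $\xi_{t+1}$ sends a basis of it to independent uniform vectors in $\mathbb F_2^\kappa$. They span except with probability $2^{-j-\lambda}$, and when they span, the map in (H2) is onto. There are at most $4r^2\le2^j$ choices of $s$, so the total failure probability is at most $2^{-\lambda}$.

*Condition (H3).* Except with probability $2\cdot2^{\lceil t/2\rceil-\kappa}=O(\ell^{-2})$, each of the families $(v_i)_{i\le t/2}$ and $(v_i)_{i>t/2}$ is linearly independent. Assume this and (H2). Then $\ker\Phi$ projects onto both $\mathbb F_2^F$ and $\mathbb F_2^{F'}$.

Let $k$ be interior and let $\varepsilon\in\ker\Phi$.

- If $k-1\le t/2$, then $\xi_k(\varepsilon)=0$ forces $\varepsilon|_F=0$.
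- If $k-1>t/2$, then $\xi_k(\varepsilon)=\sum_{i\in X,\,i\ge k}\varepsilon_iv_i$, because $\xi_{t+1}(\varepsilon)=0$. So $\xi_k(\varepsilon)=0$ forces $\varepsilon|_{F'}=0$.

In both cases $\xi_k(\ker\Phi)$ has dimension at least 20. The map $h_k$ is independent of this space. It is injective on a chosen 20-dimensional subspace except with probability $2^{20-q}=O(\ell^{-4})$. A union bound over $k$ gives (H3).

*Condition (H4).* Each zone meets a given set of $t+1$ consecutive residues with probability at most $(32\ell^{16}+t)/M\le33\ell^{-4}$, independently of the other zones. Thus (H4) fails with probability at most

$$M\,(33t\ell^{-4})^8=O(\ell^{-4}).$$

*Condition (H5).* Fix the zones. Then $|B|\le t(32\ell^{16}+t)$, so $|B|/M\le66\ell^{-3}$.

Write $\alpha_1,\dots,\alpha_{20}$ for the residues $a_k$ of the first 20 jump rounds, and $\alpha'_1,\dots,\alpha'_{20}$ for those of the last 20. By Lemma VI.1, the subset sums of the middle $D-40$ residues cover $\mathbb Z_M$ except with probability $5\cdot2^{-\lambda}$. Fix middle residues with this property. For every $g\in\mathbb Z_M$, fix a set $R(g)$ of middle jump rounds whose residues sum to $g$.

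Now fix $z,z'$. For $1\le i\le20$ put $g_i=z'-z-\alpha_i-\alpha_i'$. The $i$th *candidate* uses the round of $\alpha_i$, then the rounds in $R(g_i)$, and then the round of $\alpha'_i$. It leads from $z$ to $z'$.

The twenty pairs $(\alpha_i,g_i)$ are independent and uniform on $\mathbb Z_M^2$. Given $g_i$, each intermediate point of the $i$th candidate equals $\alpha_i$ plus a constant, and so is uniform. The candidates therefore have an intermediate point in $B$ independently, each with probability at most $66D\ell^{-3}$. The probability that all twenty do so, for some pair $z,z'$, is at most

$$M^2(66D\ell^{-3})^{20}=O(r^{20}\ell^{-20}).$$

This proves (H5) and the lemma. ∎

**Theorem IV.2** *Proof.* Put $\tau_\lambda=t_\lambda+2$ and $\rho_\lambda=\mathbf P[T>\tau_\lambda]$. Apply Lemma IV.1 and Theorem III.2 to rounds $2,\dots,t_\lambda+1$. With probability $1-O(2^{-\lambda})$, these rounds join every core node to every core node, and the labels of rounds 1 and $\tau_\lambda$ are also admissible.

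By Lemma III.1, a spare source can enter the core in round 1, and a spare target can be reached from the core in round $\tau_\lambda$. Hence $\rho_\lambda=O(2^{-\lambda})$ for $1\le\lambda\le2r$. With (3), this is the stated tail bound.

For the expectation, split time into consecutive periods of length $\tau_{2r}$. If any one period joins all ordered pairs of nodes by routes, then FKS holds at its end. The periods are independent, so $\mathbf P[T>i\tau_{2r}]\le\rho_{2r}^{\,i}$. Since $\tau_{\lambda+1}=\tau_\lambda+4$,

$$\mathbb ET=\sum_{k\ge0}\mathbf P[T>k]\le\tau_1+4\sum_{\lambda=1}^{2r-1}\rho_\lambda+\frac{\tau_{2r}\,\rho_{2r}}{1-\rho_{2r}}. \tag{4}$$

The sum is $O(1)$. The last term is $O(1/\ell)$, because $\tau_{2r}\le2\ell$ and $\rho_{2r}=O(\ell^{-2})$. The bound on $\tau_1$ from (3) completes the proof. ∎

**Proposition IV.3** *Proof.* Follow one datum. Suppose that $U\ge2$ nodes lack it before some round. The number $U'$ that lack it afterwards is the number of ring arcs with both ends among these $U$ nodes.

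A given arc occurs with probability $1/(n-1)$. Two distinct arcs that can lie on a common ring both occur with probability $1/((n-1)(n-2))$. Among the $U$ nodes there are $U(U-1)^2(U-2)$ ordered pairs of such arcs. Hence

$$\mathbb EU'=\frac{U(U-1)}{n-1}\ge\frac{U^2}{2n},\qquad \mathbb E[U'(U'-1)]=\frac{U(U-1)^2(U-2)}{(n-1)(n-2)}\le(\mathbb EU')^2 .$$

So $\operatorname{Var}U'\le\mathbb EU'$, and Chebyshev's inequality gives

$$\mathbf P\big[U'<U^2/(4n)\big]\le8n/U^2 .$$

After $k_0=\lfloor\log n\rfloor-1$ rounds, at least $n/2$ nodes lack the datum. Put $f_i=4n\cdot8^{-2^i}$, so that $f_0=n/2$ and $f_{i+1}=f_i^2/(4n)$. For $I=\lfloor\log((\log n)/6)\rfloor$ we have $f_I\ge4\sqrt n$. If $i<I$ and $U\ge f_i$, then $U'\ge f_{i+1}$ except with probability at most $2/f_{i+1}$. Thus, except with probability $O(I/\sqrt n)$,

$$T\ge k_0+I+1>\log n+\log\log n-5 .$$

The proposition follows on taking expectations. ∎

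**Corollary IV.4** *Proof.* Draw a list of $\ell^3$ independent rings from $\mu_n$, and let each round pick a uniformly random entry of the list. Define $\rho_\lambda$ as in the proof of Theorem IV.2, now conditionally on the list.

Except with probability $2/\ell$, the first $2\ell$ rounds pick distinct entries. Given that they do, and averaging over the list, their rings are independent with distribution $\mu_n$. The mean of $\rho_\lambda$ over lists is therefore $O(2^{-\lambda}+1/\ell)$, and the mean of

$$\sum_{\lambda=1}^{2r-1}\rho_\lambda+\ell\,\rho_{2r}$$

is $O(1)$. Fix a list for which this quantity is at most its mean. Inequality (4) holds for every distribution, and it gives $\mathbb ET\le\tau_1+O(1)$. ∎

**Proposition IV.5** *Proof.* Group the rounds in pairs $(2i-1,2i)$. If both rounds of a pair have the same ring $P$, then the set $S$ of nodes holding a datum becomes $S\cup P(S)\cup P^2(S)$, so its size at most triples. Otherwise its size at most quadruples. Let $Y_i$ equal $\log3$ in the first case and 2 in the second.

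Two independent draws coincide with probability at least $1/\sigma$. The $Y_i$ are thus independent and identically distributed, with mean at most $2-2/(5\sigma)$. Moreover,
$$\log n\le Y_1+\dots+Y_{\lceil T/2\rceil},$$
and $\lceil T/2\rceil$ is a stopping time for the sequence of pairs, bounded by (1). Wald's identity gives

$$\log n\le\Big(1-\frac1{5\sigma}\Big)(\mathbb ET+1),$$

which implies the claim. ∎

## References

[1] K. Topley, "Collection and dissemination of data on time-varying digraphs," arXiv:1604.07478, 2016.

[2] A. M. Frieze and G. R. Grimmett, "The shortest-path problem for graphs with random arc-lengths," *Discrete Appl. Math.*, vol. 10, pp. 57–77, 1985.

[3] B. Pittel, "On spreading a rumor," *SIAM J. Appl. Math.*, vol. 47, pp. 213–223, 1987.

[4] B. Doerr and A. Kostrygin, "Randomized rumor spreading revisited (long version)," arXiv:2303.11150.

[5] A. El-Hayek, M. Henzinger and S. Schmid, "Time complexity of broadcast and consensus for randomized oblivious message adversaries," arXiv:2302.11988.

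[6] S. Baguley, A. Göbel, N. Klodt, G. Skretas, J. Sylvester and V. Zamaraev, "Temporal exploration of random spanning tree models," arXiv:2508.03361.

[7] P. Erdős and A. Rényi, "Probabilistic methods in group theory," *J. Analyse Math.*, vol. 14, pp. 127–138, 1965.

[8] P. Erdős and R. R. Hall, "Some new results in probabilistic group theory," *Comment. Math. Helv.*, vol. 53, pp. 448–457, 1978.

[9] J. Ma and Q. Tang, "An Erdős problem on random subset sums in finite abelian groups," arXiv:2602.05768, 2026.

[10] D. Hensgen, R. Finkel and U. Manber, "Two algorithms for barrier synchronization," *Int. J. Parallel Programming*, vol. 17, pp. 1–17, 1988.
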